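# Multi-Directional Context-Set Sources and the Computational Cost of Universal Denoising

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study universal denoising of an $m$-track source governed by an unknown $m$-directional context set with at most $s$ contexts. The channel is known and memoryless, with an invertible matrix whose entries are positive. Nothing is assumed about depth or mixing. For each fixed $m$, a sequence of length polynomial in $s$ and $1/\varepsilon$ suffices to come within $\varepsilon$ of the Bayes loss if computation is unlimited. For $m=1$ we give a denoiser that needs $s^{O(\log^2((\log s)/\varepsilon))}$ symbols and as many operations per symbol. For the binary symmetric channel with Hamming loss and $\varepsilon=1/s$, we show that $3j+2$ directions require time $\exp(\Omega((\log s)^{j+1}/(\log\log s)^j))$, provided that learning parity with noise has no circuits of quasi-polynomial size. No single quasi-polynomial bound then covers all $m$. In the same setting, if that problem has no circuits of polynomial size, polynomial time is impossible even for classical tree sources.**

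## I. Introduction

We start from the classical tree model [1], [2]. A finite set of strings is a valid context set if every past ends with exactly one of them. A tree source draws each symbol from a distribution attached to the current context. The cost of learning such a source is governed by the number $s$ of contexts, although their depth can be as large as $s-1$. On clean data the learning is also computationally efficient [3].

Ordentlich, Weinberger and Weissman [4] extended context sets to $m$ directions, such as the $m$ tracks of a multi-tracked sequence. They applied them to universal denoising [5], where only noisy data are available, and selected among denoisers with an unbiased estimate of the loss. Their work raises the question of whether the economy of context modeling survives noise. If the clean data come from a source with $s$ contexts, can the optimal loss be approached with data and time polynomial in $s$? Does the number of directions matter?

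In this work we show that the data requirement is polynomial, while, under standard hardness assumptions, the time requirement is not and depends on the number of directions. Let $\varepsilon$ be the permitted excess over the Bayes loss. For a known invertible channel with positive entries we prove two upper bounds.

- For every fixed $m$, length $(s/\varepsilon)^{O(1)}$ suffices if computation is unlimited (Theorem 2.3).
- For $m=1$, length and time per symbol $s^{O(\log^2((\log s)/\varepsilon))}$ suffice (Theorem 3.6). This is $s^{O((\log\log s)^2)}$ for fixed $\varepsilon$, and $\exp(O(\log^3 s))$ for $\varepsilon=1/s$.

For the binary symmetric channel, Hamming loss and $\varepsilon=1/s$, we prove two lower bounds based on learning parity with noise (LPN).

- If LPN has no circuits of quasi-polynomial size, then $3j+2$ directions require time $\exp(\Omega((\log s)^{j+1}/(\log\log s)^j))$ for every fixed $j$ (Theorem 5.2). In particular, eleven directions are harder than one.
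- If LPN has no circuits of polynomial size, then polynomial time is impossible already for $m=1$ (Theorem 5.4).

We do not prove a quasi-polynomial upper bound for $m\ge2$.

Earlier work on noisy tree sources establishes recovery of the tree under weak noise [6], [7] and consistency of penalized likelihood [8]. Noisy population recovery [9], [10] concerns distributions supported on $s$ strings and takes polynomial time [11], but a tree source generally has exponentially large support. General finite-state sources are known to encode hard problems such as LPN [12]–[14]. Those constructions keep a running parity in a hidden state. A context-set source has no hidden state, because whatever it remembers must be legible in a short list of suffixes of its output. Our lower bounds show how it can nevertheless conceal its memory under the noise, and that it can do so much more effectively with more directions.

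## II. Context-set sources: Definition and reduction to blocks

Let $\mathcal X$ be an alphabet of $q\ge2$ symbols, and let the clean sequence have terms $X_i\in\mathcal X^m$. An $m$-directional context is an $m$-tuple of strings. It *matches* a past if each of its strings is a suffix of the corresponding track. As in [4], a context set is *valid* if every past is matched by exactly one member. A source in the class $\mathcal C(m,s)$ consists of a valid set of at most $s$ contexts, a distribution of the next term for each context, and an arbitrary initial past. Stationary sources are covered by averaging over the initial past.

Every symbol of every track passes independently through a channel $\Pi$ on $\mathcal X$, which is invertible and has positive entries. The output is $Z^n$. The loss $\Lambda:\mathcal X^2\to[0,1]$ is averaged over all $mn$ symbols. Let $D_n^*$ be the least expected loss of a denoiser that knows the source. A denoiser is *$(s,\varepsilon)$-universal* at length $n$ if its expected loss is at most $D_n^*+\varepsilon$ for every source in $\mathcal C(m,s)$.

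Throughout, $s\ge2$, $\varepsilon\le1/2$, and logarithms are binary. Constants $C,c>0$ may depend on $m$, $\Pi$ and $\Lambda$. In statements about running time, $\Pi$ and $\Lambda$ are rational.

Each context has total length at most $s-1$. Indeed, take a past that it matches and alter one of the symbols that it specifies. The context matching the altered past must specify the altered symbol, so different positions give different new contexts.

Define the *state* to be the tuple formed by taking, on each track, the longest suffix of the past that is a substring of some context's string for that track. There are at most $s^{3m}$ states. The state determines the context, and together with the next term it determines the next state.

For a denoiser $\varphi$ of blocks of length $L$ and a clean block law $P$, let $R(\varphi,P)$ be the expected loss, and let $R^*(P)=\min_\varphi R(\varphi,P)$. The next lemma says that a little side information is of little help. Its proof combines the derivative identity behind the area theorem [15] with a slight extra randomization of the observations, a device used for denoising in [16].

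*Lemma 2.1:* Let $G$ take at most $S\ge2$ values, and let the channel noise be independent of $G$ and the clean block $X$ jointly. Then
$$R^*(P_X)\le E\,R^*(P_{X|G})+C(\log S)^{1/3}L^{-1/6}.$$

*Proof of Lemma 2.1:* Number the $\ell=mL$ symbols of the block. Put $\eta=(\log S)^{1/3}\ell^{-1/6}$, and assume $\eta\le1$, since otherwise there is nothing to prove. Let $Z^\theta$ be $Z$ with each symbol erased independently with probability $\theta$. A subscript $\setminus i$ deletes position $i$. Then
$$\frac{d}{d\theta}H(G|Z^\theta)=\sum_i I(G;Z_i|Z^\theta_{\setminus i}).$$
Hence the sum is at most $\sqrt\ell\,(\log S)/\eta=\ell\eta^2$ for some $\theta\le\eta/\sqrt\ell$. Fix this $\theta$.

Let $r_i(U)$ be the Bayes risk for $X_i$ given $(Z_i,U)$, where $U$ is conditionally independent of $Z_i$ given $X_i$. Then $r_i(U)=E\,F(P_{X_i|U})$ for the Lipschitz function
$$F(p)=\sum_z\min_{\hat x}\sum_x p(x)\Pi(x,z)\Lambda(x,\hat x).$$
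Since $P_{X_i|U}=P_{Z_i|U}\Pi^{-1}$, Pinsker's inequality gives
$$r_i(Z_{\setminus i})\le r_i(Z^\theta_{\setminus i})\le r_i(Z^\theta_{\setminus i},G)+C\sqrt{I(G;Z_i|Z^\theta_{\setminus i})}.$$

Filling the erasures with uniform symbols gives a channel whose rows have divergence at most $C\theta^2$ from those of $\Pi$, because $\Pi$ is positive. For every clean block, the two output laws are then within $C\theta\sqrt\ell$ in total variation. Therefore $r_i(Z^\theta_{\setminus i},G)\le r_i(Z_{\setminus i},G)+C\eta$. Averaging over $i$ completes the proof. □

Cut the sequence into $T=\lfloor n/L\rfloor$ blocks. Let $P_b$ be the conditional law of clean block $b$ given everything before it, and put $\bar P=T^{-1}\sum_bP_b$. This random law is a mixture, over initial states, of the block law of the source. Working with it avoids any mixing assumption.

*Lemma 2.2:* Let $L\ge C(\log s)^2/\varepsilon^6$, let $\Phi$ be a fixed finite family of block denoisers, and let $T\ge C\varepsilon^{-2}\log(2|\Phi|)$. Choose $\hat\varphi\in\Phi$ from $Z^n$ in any way and apply it to every block. The expected loss is at most
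$$D_n^*+E\,[R(\hat\varphi,\bar P)-R^*(\bar P)]+\varepsilon .$$

*Proof of Lemma 2.2:* For fixed $\varphi$, the loss on block $b$ minus $R(\varphi,P_b)$ is a bounded martingale difference. By Azuma's inequality and a union bound, the expected loss of $\hat\varphi$ is at most $E\,R(\hat\varphi,\bar P)+C\sqrt{\log(2|\Phi|)/T}$.

By concavity, $E\,R^*(\bar P)\le R^*(E\bar P)$, and $E\bar P$ is the law of a uniformly chosen block. Let $G$ be the pair of states at the two ends of that block. Given $G$, the block is independent of its index and of everything outside it. So every denoiser has average loss at least $E\,R^*(P_{X|G})$ on the $T$ blocks. Now apply Lemma 2.1 with $S=s^{6m}$. The leftover terms contribute at most $1/T$. □

*Theorem 2.3:* For every $m$ and every $n\ge(s/\varepsilon)^C$ there is an $(s,\varepsilon)$-universal denoiser.

*Proof of Theorem 2.3:* Take the least $L$ allowed by Lemma 2.2. Describe a block law by a context set, transition laws rounded to within $\varepsilon/L$ in total variation, and an initial state law rounded to within $\varepsilon$. These descriptions have $(s/\varepsilon)^{O(1)}$ bits, and one of them is within $2\varepsilon$ of $\bar P$. Let $\Phi$ consist of their Bayes rules. For $\varphi\in\Phi$ put
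$$\hat L_\varphi(z)=\frac1{mL}\sum_i\sum_x\Pi^{-1}(z_i,x)\sum_{z'}\Pi(x,z')\,\Lambda\big(x,\varphi_i(z^{i\leftarrow z'})\big),$$
where $z^{i\leftarrow z'}$ is $z$ with symbol $i$ replaced by $z'$.

By [4, Theorem 4.1], $\hat L_\varphi(Z)$ has the same expectation as the loss of $\varphi$ for every clean block. It is also bounded by a constant. Let $\hat\varphi$ minimize its average over the blocks. The same martingale bound gives
$$E\,[R(\hat\varphi,\bar P)-R^*(\bar P)]\le4\varepsilon+C\sqrt{\log(2|\Phi|)/T}.$$
Apply Lemma 2.2 and rescale $\varepsilon$. □

## III. Denoising in one direction

The search in Theorem 2.3 is exponential. In this section we replace it for $m=1$. We first note that small bi-directional context sets of the *noisy* data do not suffice.

*Example 3.1:* The periodic sequence with period $0^{s-1}1$ comes from a tree source with $s$ contexts and has $D_n^*=0$. Send it through a binary symmetric channel with crossover probability $\delta<1/2$. Consider any rule that sees the current noisy symbol and one of $N$ bi-directional contexts.

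Contexts with a side longer than $s/3$ have total probability at most $N(1-\delta)^{s/3}$. The other contexts cover only clean zeros at each 1, and also at $s/3-1$ or more of the zeros of each period. If they make the rule output 1 with probability $a$ at a 1, they do so with probability at least $a\delta/(1-\delta)$ at each such zero. For large $s$ the rule therefore makes at least $1-N(1-\delta)^{s/3}$ expected errors per period. Hamming loss $1/(2s)$ thus requires exponentially many contexts.

We instead learn a model of the clean blocks. Let $P$ be any mixture, over initial pasts, of the law of $L$ successive symbols of a source in $\mathcal C(1,s)$. The internal nodes of its tree are the proper suffixes of its contexts, and there are fewer than $s$ of them. Let $\mathcal D$ consist of their substrings and the empty string. A substring of an internal node is a prefix of an internal node, so $\mathcal D$ has at most $s$ strings of each length.

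If $w\notin\mathcal D$, then no string beginning with $w$ is an internal node, so every such string ends with a context. This gives the following *separation property*: given that an interval holds a string $w\notin\mathcal D$, the symbols to its left and to its right are independent.

A *monomial* is a product of indicators $1[x_i=a]$. The *weight* of a polynomial, written as a combination of monomials, is the sum of the absolute values of its coefficients. The first lemma is an interpolation bound of the kind used in population recovery [9], [10].

*Lemma 3.2:* Let $D\subseteq\mathcal X^\ell$ be nonempty, with $\ell\le L$. Every $g:D\to[-1,1]$ agrees on $D$ with a polynomial of degree at most $\log|D|$ and weight at most $(3qL)^{\log|D|}$.

*Proof of Lemma 3.2:* We use induction on $|D|$, the case $|D|=1$ being trivial. Let $v_i$ be a most frequent symbol at position $i$ in $D$. Put $g_0=g(v)$ if $v\in D$, and $g_0=0$ otherwise. For $a\ne v_i$, the set $\{x\in D:x_i=a\}$ has at most $|D|/2$ members. On it, let $g_{i,a}(x)=g(x)-g_0$ if $x$ first differs from $v$ at $i$, and let $g_{i,a}(x)=0$ otherwise. Then $|g_{i,a}|\le2$, and on $D$
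$$g=g_0+\sum_i\sum_{a\ne v_i}1[x_i=a]\,g_{i,a}.$$
Apply the induction hypothesis to each $g_{i,a}/2$. □

Let $h$ be a function of the symbols in an interval $I$. A *right proxy* for $h$ is a polynomial $f$ in the same symbols such that $E_P[(h-f)\psi]=0$ for every function $\psi$ of the symbols to the right of $I$. Left proxies are defined symmetrically. Put $W=(3qL)^{\log s}$.

*Lemma 3.3:* If $|I|\le2^j$ and $|h|\le1$, then $h$ has right and left proxies of degree at most $1+j\log s$ and weight at most $q(3sW)^j$.

*Proof of Lemma 3.3:* Separation is symmetric, so it suffices to treat right proxies. If $|I|=1$, take $f=h$. Otherwise split $I$ into a left part $I_1$ and a right part $I_2$, each of length at most $2^{j-1}$. Let $D$ consist of the strings of $\mathcal D$ of length $|I_2|$. For $v\in D$, let $p_v$ be the polynomial of Lemma 3.2 for the indicator of $v$. Define $r$ by
$$h(x_1,x_2)=\sum_{v\in D}h(x_1,v)\,p_v(x_2)+r(x_1,x_2).$$

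Then $|r|\le2sW$, and $r$ vanishes when $x_2\in D$. When $x_2\notin D$, separation applies. Hence $E[r\psi]=E[\bar r\psi]$, where $\bar r=E[r|X_{I_2}]$.

Replace $\bar r$ by a right proxy on $I_2$, and replace each $h(\cdot,v)$ by a right proxy on $I_1$. The latter is legitimate because $p_v\psi$ depends only on symbols to the right of $I_1$. The degree grows by at most $\log s$, and the weight by a factor of at most $3sW$. □

Let $d$ and $B$ be these bounds for $j=\lceil\log L\rceil$, rounded up. Both $B$ and the number of monomials of degree at most $2d+1$ are $s^{O(\log^2L)}$.

The proxies depend on the unknown $P$, and estimating them one after another would compound the errors. We avoid this with one linear program covering all positions. A related use of linear programming, in a model with queries, appears in [17].

Suppose that $\hat E$ assigns to each monomial of degree at most $2d+1$ a value within $\zeta$ of its expectation, and extend $\hat E$ linearly. A *placed string* $w$ is a string together with an interval that it occupies. Let $e_t=1[x_t=w_t]$ on that interval, and let $e_t=1$ elsewhere. Put $f_0=1$. For $1\le t\le L$, seek a polynomial $f_t$ in $x_1,\dots,x_t$, of degree at most $d$ and weight at most $B$, such that
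$$\big|\hat E[(f_{t-1}e_t-f_t)\,u]\big|\le2B\zeta \tag{1}$$
for all monomials $u$ of degree at most $d$ in $x_{t+1},\dots,x_L$.

*Lemma 3.4:* This linear program is feasible, and every solution satisfies $|\hat Ef_L-P(w)|\le5LB^2\zeta$.

*Proof of Lemma 3.4:* If each $f_t$ is a right proxy for $e_1\cdots e_t$, then the true expectations in (1) vanish. Hence (1) holds.

Conversely, in any solution those true expectations are at most $4B\zeta$ in absolute value. Let $g_t$ be a left proxy for $e_{t+1}\cdots e_L$, with $g_L=1$. Telescoping gives
$$P(w)-Ef_L=\sum_tE[(f_{t-1}e_t-f_t)\,e_{t+1}\cdots e_L]=\sum_tE[(f_{t-1}e_t-f_t)\,g_t].$$
Each term is at most $4B^2\zeta$ in absolute value, and $|\hat Ef_L-Ef_L|\le B\zeta$. □

Take the least $L$ allowed by Lemma 2.2, and put
$$\eta=\frac{\varepsilon}{4qsL^2},\qquad \tau=\frac{\eta\varepsilon}{4qL},\qquad \zeta=\frac{\tau}{10LB^2}.$$

*Algorithm 3.5:*

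1. For each monomial $\prod_{i\in A}1[x_i=a_i]$ of degree at most $2d+1$, let $\hat E$ be the average of $\prod_{i\in A}\Pi^{-1}(z_i,a_i)$ over the noisy blocks $z$.
2. Whenever an estimate $\hat P(w)$ is needed, solve (1) and round $\hat Ef_L$ to a nearest point of $[0,1]$ that is either 1 or a multiple of $\tau$.
3. Call empty strings *heavy*. Call a nonempty placed string $w$ heavy if $\hat P(w)\ge\eta$ and both strings obtained by deleting one end symbol are heavy. List the heavy strings by increasing length.
4. Define $Q(x)=\prod_tQ(x_t|u_t)$. Here $u_t$ is the longest heavy suffix of $x_1^{t-1}$, and $Q(a|u)$ is proportional to $\hat P(ua)$.
5. Apply the Bayes rule for $Q$ to every block.

If a program is infeasible, a normalization is impossible, or some interval receives more than $2/\eta$ heavy strings, the algorithm stops and outputs $Z^n$.

*Theorem 3.6:* Let $m=1$ and $n_0=s^{C\log^2((\log s)/\varepsilon)}$. For every $n\ge n_0$, Algorithm 3.5, run with $\varepsilon/4$ in place of $\varepsilon$, is $(s,\varepsilon)$-universal and uses at most $n\,n_0$ operations.

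*Proof of Theorem 3.6:* We show that with parameter $\varepsilon$ the excess loss is at most $4\varepsilon$. The terms averaged in step 1 are bounded by $C^d$, and their conditional means are the moments of $P_b$. By Azuma's inequality, $s^{O(\log^2L)}$ blocks suffice for all the estimates to be within $\zeta$ of the moments of $P=\bar P$, with probability at least $1-\varepsilon$. Assume this event. Lemma 3.4 then gives $|\hat P(w)-P(w)|\le\tau$ for all $w$.

Heavy strings have probability at least $\eta/2$, so the algorithm does not stop early. A string that is not heavy contains a substring with $\hat P<\eta$, so its probability is at most $2\eta$.

If $u_t$ is the whole prefix or lies outside $\mathcal D$, then $P(\cdot|x_1^{t-1})=P(\cdot|u_t)$. This law is within $2q\tau/\eta$ of $Q(\cdot|u_t)$ in total variation. Otherwise the prefix ends with a string $au$ that is not heavy and has $u\in\mathcal D$. For each $t$ there are at most $qsL$ such strings. Summing over $t$, the total variation distance between $P$ and $Q$ is at most
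$$L\,(2q\tau/\eta+2qsL\eta)=\varepsilon.$$
The Bayes rule for $Q$ therefore has risk at most $R^*(P)+2\varepsilon$.

Every $Q$ that the algorithm can output has a description of $(s/\varepsilon)^{O(1)}$ bits. So Lemma 2.2 applies and bounds the excess loss by $4\varepsilon$. Heavy strings are closed under taking substrings, so $u_t$ and $x_t$ determine $u_{t+1}$. Step 5 is thus a forward–backward recursion on polynomially many states. The linear programs have size $s^{O(\log^2L)}$, and $\log L=O(\log((\log s)/\varepsilon))$. □

## IV. Hiding a value with several directions

From now on $\mathcal X=\{0,1\}$, and the channel is binary symmetric with crossover probability $0<\delta<1/2$.

A *program* is a random binary array with $m$ tracks and $N\ge2$ columns, subject to one restriction. The law of each column, given the earlier ones, depends only on its index and on the positions of the last four runs of 1s on each track, or of all the runs if there are fewer.

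*Lemma 4.1:* Independent repetitions of a program, with deterministic symbols inserted, form a source in $\mathcal C(m,N^C)$, where $C$ depends only on $m$. Each repetition, called a *frame*, has length $O(N^2)$.

*Proof of Lemma 4.1:* On each track, send the entry $x$ of column $j$ as the record $0\,1^{j+1}\,0\,x$. Let the initial past end with a complete frame. Adjacent 1s occur only in headers, so a suffix containing a complete record reveals the position in the frame.

At any time, consider on one track the suffix beginning with the record just before the fourth last run of the current repetition. If there are fewer than four runs, begin with the last record of the previous frame. This suffix has length $O(N^2)$ and takes $O(N^{10})$ values. All possible pasts ending with it have the same position and the same last four runs.

Take the tree whose internal nodes are the proper suffixes of these strings. It has $O(N^{12})$ leaves, and the leaf of a possible past ends with that past's string. The product of the $m$ leaf sets is a valid context set that determines the law of the next term. □

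For a signed measure $\mu$ on binary strings, let $\|\mu\|$ be its $\ell_1$ norm, and let $\|\mu\|_*\le\|\mu\|$ be the $\ell_1$ norm of its image under the channel. Product measures on disjoint stretches are written as products, and both norms are multiplicative. Positions not mentioned hold zeros, so $1$ denotes the unit mass on the all-zero string.

Let $\xi_l=\Pi(1,z_l)/\Pi(0,z_l)-1$. When the input is zero, the $\xi_l$ are independent with mean 0 and variance $\kappa=(1-2\delta)^2/(\delta(1-\delta))$. If $Y$ places a single 1 uniformly among $w$ positions, its noisy density relative to the zero input is $1+w^{-1}\sum_l\xi_l$. Hence
$$\|Y-1\|_*\le\sqrt{\kappa/w}. \tag{2}$$

A *$K$-valued register* is a program that always writes a 1 on a designated output track, together with a $K$-valued function $V$ of the position of the last such 1. Let $Z$ be the noisy version of the whole array. The *leak* is the total variation distance from the law of $(V,Z)$ to the nearest law under which $V$ is uniform and independent of $Z$. After a register has been written, its other tracks are free for reuse.

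If the leak is at most $\alpha$, then $\sum_z\min_vP(v,z)\ge1/K-\alpha$. The sub-measure $(v,z)\mapsto\min_{v'}P(v',z)$ therefore has mass at least $1-K\alpha$. On an enlarged probability space there is thus an event of probability at most $K\alpha$, called *exposure*, outside which $V$ is uniform and independent of $Z$. This is the passage from noisy leakage to probing of [18].

We next build a signed measure that always contains a 1 but imitates the zero string under noise. The square-spaced nodes come from the dual polynomial for OR [19]. Mixtures of i.i.d. laws are used for a similar purpose in [20].

*Lemma 4.2:* For $K\ge2$ and $H\ge1$ there are $w=O(K^2H^4)$ and a signed measure $\nu=\sum_{i=0}^Hb_i\mu_i$ on $\{0,1\}^w$ with the following properties. Each $\mu_i$ is an i.i.d. law conditioned on being nonzero, and
$$\sum_ib_i=1,\qquad \beta:=\sum_{b_i<0}|b_i|\le\frac1{2K},\qquad \|\nu-1\|_*\le2^{2-H}.$$

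*Proof of Lemma 4.2:* Let $R=28K$, $x_0=1$, and $x_i=Ri^2$ for $i\ge1$. The Lagrange weights $a_i=\prod_{l\ne i}x_l/(x_l-x_i)$ satisfy $\sum_ia_if(x_i)=f(0)$ for all polynomials $f$ of degree at most $H$. We have $a_0>0$, and for $i\ge1$
$$|a_i|=\frac1{Ri^2-1}\cdot\frac{2(H!)^2}{(H-i)!\,(H+i)!}\le\frac4{Ri^2}.$$
Hence $\sum_{i\ge1}|a_i|\le7/R$ and $\sum_i|a_i|\le2$.

Put $p_i=2x_i/w$, with $w=O(R^2H^4)$ large enough that $p_i\le1$ and $p_i\sqrt{\kappa w}\le1/2$ for all $i$. Let $B_i$ be the i.i.d. law with parameter $p_i$. Its noisy density is $\prod_l(1+p_i\xi_l)$, whose part of degree $r$ has $L_2$ norm at most $2^{-r}$. In $\sum_ia_iB_i$ the parts of degrees $1,\dots,H$ cancel. Therefore $\|\sum_ia_iB_i-1\|_*\le2^{1-H}$.

Let $z$ be the mass of $\sum_ia_iB_i$ at the zero string. Then $|z|\le2e^{-2}<1/2$, and $\nu=(\sum_ia_iB_i-z)/(1-z)$ has the required properties. □

Write $\nu=\nu_+-\nu_-$ according to the signs of the $b_i$. Put $p=(K-1)\beta\le1/2$ and $\omega=(1-p)/(1+\beta)$. We define a *retry process* on one track. It has $H$ blocks, each made of $K$ windows of length $w$, and block $h$ carries a label $\lambda_h\in\{\text{idle},0,\dots,H\}$.

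- Block 1 is active. An active block receives label $i$ with probability $\omega b_i$ if $b_i>0$, and with probability $(K-1)|b_i|$ if $b_i<0$.
- Block $h+1$ is active exactly when block $h$ is active with $b_{\lambda_h}<0$. Other blocks are idle and hold zeros.
- An active block writes a sample of $\mu_{\lambda_h}$ in one window. The window is uniform in block 1. In later blocks it is uniform among the $K-1$ indices that differ from the previous one.

The value $V$ is the index of the window containing the last 1. The geometric decay along the blocks follows the pattern of the lower bounds for ODD-MAX-BIT [21], [22].

*Lemma 4.3:* If only the noisy track is observed, the leak of the retry process is at most $6K2^{-H}$.

*Proof of Lemma 4.3:* Let $\chi$ be a function of the value with $|\chi|\le1$ and $\sum_v\chi(v)=0$. Let $G_{h,v}$ be the law of blocks $h,\dots,H$, weighted by $\chi(V)$, given that block $h$ is active in window $v$. With $\nu_\pm$ placed in that window, we have for $h<H$
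$$G_{h,v}=\omega\chi(v)\,\nu_++\nu_-\sum_{u\ne v}G_{h+1,u}.$$
Since $\sum_{u\ne v}\chi(u)=-\chi(v)$, it follows that
$$G_{h,v}-\omega\chi(v)=\omega\chi(v)(\nu-1)+\nu_-\sum_{u\ne v}\big(G_{h+1,u}-\omega\chi(u)\big).$$

Thus $e_h=\max_v\|G_{h,v}-\omega\chi(v)\|_*$ satisfies $e_h\le2^{2-H}+e_{h+1}/2$ and $e_H\le2$. This gives $e_1\le12\cdot2^{-H}$. Averaging over the first window, the law weighted by $\chi(V)$ has noisy norm at most $e_1$. Take $\chi=1[\cdot=v]-1/K$, sum over $v$, and divide by 2. □

The retry process is not a program, because it must remember its labels. We store them in encrypted form on other tracks. The value produced then serves as the key for a new run of the process, and each run reduces the leak.

*Theorem 4.4:* Fix $j\ge0$. For all large $k$, with $K=2^k$, there is a $K$-valued register on $3j+1$ tracks, of length at most $K^{14}$, whose leak is at most $2^{-a_j}$. Here $a_j\ge6k$ and $a_j\ge c_j\,k^{j+1}/(\log k)^j$, with $c_j>0$.

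*Proof of Theorem 4.4:* For $j=0$, place a single 1 uniformly in $K$ windows of length $\lceil\kappa K^{12}\rceil$, and let $V$ be its window. By (2) we may take $a_0=6k$.

Suppose that level $j$ has been built, with $6k\le a_j\le6k^{j+1}$, and put $\alpha=2^{-a_j}$. Let $H=k^{j+3}$. Let $\mathbb F$ be the smallest field of size $2^b\ge H+2$, and put $t=\lfloor k/b\rfloor$. Embed the set of labels in $\mathbb F$, and likewise the set of indices $1,\dots,H$. The first $b$ bits of a register value give an element of $\mathbb F$. Its first $tb$ bits give a polynomial over $\mathbb F$ of degree less than $t$.

We use two tracks $A,B$ and $3j+2$ work tracks. Suppose that the last 1 on $A$ holds a value, the *key*, with polynomial $f$. A *refresh* performs the following steps for $h=1,\dots,H$.

1. Write a level-$j$ register, giving $R_h\in\mathbb F$. Use $3j+1$ work tracks, avoiding the output track of $R_{h-1}$.
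2. Draw the label $\lambda_h$ of the retry process, given $\lambda_{h-1}$. On the output track of $R_h$, write $c_h=\lambda_h+R_h+f(h)$ as a single 1 in a window of length $|\mathbb F|$.
3. Write block $h$ of the retry process on $B$.

These steps obey the restriction on programs. Each label needed can be recovered from the last two 1s of a work track and the last 1 of $A$. The previous window is given by the last 1 of $B$. Once a block has its first 1, the rest of that window is i.i.d. and the rest of the block is zero. At the end, $B$ holds a new key, and $A$ and $B$ exchange roles.

Let $\gamma$ and $\gamma'$ be the leaks of the old and new keys, each with respect to the noisy version of everything written up to its completion. The old key with its history, the $H$ registers, and the retry process are mutually independent. Call the exposures *good* if no register is exposed, or if the key is not exposed and at most $t$ registers are.

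Condition on a good pattern of exposures, on the exposed values, and on the noisy arrays of the old key and of the registers. The pads $R_h+f(h)$ are then independent and uniform. For exposed $h$ this holds because any $t$ values of $f$ are jointly uniform, and for the other $h$ it holds because $R_h$ is uniform. So on the good event these noisy arrays, even together with the clean $c_1,\dots,c_H$, are independent of the retry process. Lemma 4.3 gives
$$\gamma'\le(K\gamma)(HK\alpha)+(HK\alpha)^{t+1}+6K2^{-H}.$$

For large $k$ we have $H\le K/3$, so $HK^2\alpha\le\sqrt\alpha/3$. Also $\alpha^{t/2}\ge2^{-3k^{j+2}}\ge18K2^{-H}$. Hence
$$\gamma'\le\tfrac13\gamma\sqrt\alpha+\tfrac23\alpha^{t/2}.$$

Start with a level-0 register as the key. After $i\le t$ refreshes the leak is at most $\alpha^{i/2}$. Thus $t$ refreshes give level $j+1$, with $a_{j+1}=ta_j/2$. Since $2\le t\le k$ and $t=\Omega(k/\log k)$, the bounds on $a_{j+1}$ follow. At every fixed level the length is at most $K^{13}$ times a power of $k$. □

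This already has a consequence that needs no hardness assumption.

*Corollary 4.5:* Fix $m\ge3j+1$. For all large $s$, there are two sources in $\mathcal C(m,s)$ that can be told apart with certainty from $s$ clean terms, although their noisy outputs of length $\exp(c(\log s)^{j+1}/(\log\log s)^j)$ are within $o(1)$ in total variation.

*Proof of Corollary 4.5:* Take $k=\lfloor c'\log s\rfloor$ with $c'$ small. In one program, follow the register by the first bit of its value. In the other, follow it by the complement of that bit. The noisy frames are within twice the leak of each other. Apply Lemma 4.1. □

## V. Application to lower bounds for denoising

We now use Hamming loss. The LPN problem in dimension $d$ is to distinguish independent samples $(a,\langle\theta,a\rangle\oplus e)$ from uniform ones. Here $\theta\in\{0,1\}^d$ is a uniform secret, each $a$ is uniform, and each $e$ is Bernoulli$(\delta/2)$.

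We say that LPN is *polynomially hard* if no circuits of size $d^{O(1)}$ have advantage bounded away from zero for infinitely many $d$. It is *quasi-polynomially hard* if the same holds for size $\exp((\log d)^{O(1)})$. For comparison, the algorithm of [23] takes time $2^{O(d/\log d)}$. We measure a denoiser by its circuit size, inputs included, which is at most polynomial in its running time.

A *parity family with error $\alpha$* consists of programs $F_\theta$, $\theta\in\{0,1\}^d$, with $N\ge d$ columns, together with a simulator. The programs have a distinguished entry $y$, and $Z'$ denotes the noisy version of all other entries. The simulator does not know $\theta$. It maps $(a,b)\in\{0,1\}^{d+1}$ to a pair $(Z',y)$ using $N^{O(1)}$ operations and biased coins. We require three properties.

1. On an LPN sample with secret $\theta$, its output is within $\alpha$ in total variation of the law of $(Z',y)$ under $F_\theta$.
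2. On a uniform sample, $y$ is uniform and independent of $Z'$.
3. Under $F_\theta$, the bit $y$ can be guessed from $Z'$ and $\theta$ with error probability at most $2\delta/3$.

*Lemma 5.1:* There is a constant $C_0$, depending only on $m$, for which the following holds as $d\to\infty$. Suppose that there is a parity family with error $\alpha$, that $s\ge N^{C_0}$, and that a circuit of size $S$ is $(s,1/s)$-universal at a length $n\ge s$ with $n\alpha\to0$. Then LPN has a distinguisher of size $(SN)^{O(1)}$ and advantage at least $\delta/4-o(1)$.

*Proof of Lemma 5.1:* By Lemma 4.1, each $F_\theta$ gives a source in $\mathcal C(m,s)$ with $T=\Omega(n/N^2)$ complete frames. The Bayes rule is optimal at each position separately. Hence the expected number of excess errors at the $T$ entries $y$ is at most $mn/s\le\delta T/12$. By property 3, the denoiser's average error probability at these entries is at most $3\delta/4$.

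The distinguisher simulates one noisy frame from each sample, passing $y$ and the headers through the channel itself. It runs the denoiser on the first $n$ terms and reports whether it errs on $y$ in a random complete frame. On LPN samples this has probability at most $3\delta/4+n\alpha$. On uniform samples it has probability at least $\delta$, by property 2. Rounding the coin biases to $O(\log(nN))$ bits changes these probabilities by $o(1)$. □

*Theorem 5.2:* Fix $m\ge3j+2$, and assume that LPN is quasi-polynomially hard. For all large $s$, every $(s,1/s)$-universal denoiser for the binary symmetric channel and Hamming loss, at any length $n\ge s$, has size at least
$$\exp\big(c\,(\log s)^{j+1}/(\log\log s)^j\big).$$

*Proof of Theorem 5.2:* Let $k=\lfloor(\log s)/(16C_0)\rfloor$ and $d=K=2^k$. Put $u_0=0$. In round $i=1,\dots,d$, the program $F_\theta$ writes a register from Theorem 4.4, avoiding the output track of the previous round. Let $u_i$ be the first bit of its value. On the new output track, the program then writes $d$ copies of a uniform bit $a_i$, followed by $d$ copies of
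$$c_i=u_{i-1}\oplus u_i\oplus\theta_ia_i.$$
These add at most two runs, so $u_i$ remains legible. The last entry is $y=u_d\oplus e$, with $e$ Bernoulli$(\delta/2)$. The length is at most $K^{16}$.

We have $y=c_1\oplus\cdots\oplus c_d\oplus\langle\theta,a\rangle\oplus e$, so majority decoding of the $a_i$ and $c_i$ gives property 3.

The simulator takes $a$ from its sample, draws the $c_i$ uniformly, and sets $y=b\oplus c_1\oplus\cdots\oplus c_d$. It fills the register positions with independent runs of the register. Property 2 is immediate.

Let $\gamma=2^{-a_j}\le K^{-6}$ be the leak bound of Theorem 4.4. At a total cost of $2d\gamma$ in total variation, the $u_i$ can be made uniform and independent of the noisy registers. The $c_i$ are then uniform and independent of $a$ and of the noisy registers. So property 1 holds with $\alpha=2d\gamma$.

If size at most $\gamma^{-1/2}$ sufficed for infinitely many $s$, we would have $n\alpha\to0$. Lemma 5.1 would then give distinguishers of size $\exp(O(k^{j+1}))$, which is quasi-polynomial in $d$. □

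**The uni-directional case.** With one track there is nowhere to keep the labels, and nowhere to keep one value while another is written. We overcome these two obstacles in turn, at the price of a larger leak.

For a nonempty set $S$ of positions, restrict $\mu$ to the strings whose 1s up to $\max S$ are exactly $S$. Let $\partial_S\mu$ be the resulting signed measure on the later positions. Let $U(S)$ consist of the last three elements of $S$, or all of them if there are fewer.

Call $\mu$ *$r$-regular* if there are probability measures $\pi_U$ such that $\partial_S\mu$ is a scalar multiple of $\pi_{U(S)}$ whenever $|S|\ge r$. The sign of $\mu$ on its support is then determined by the first $r$ 1s. Its positive and negative parts $\mu^\pm$ are $r$-regular with the same $\pi_U$.

*Lemma 5.3:* Fix $j\ge1$, let $R$ be a large integer, and put $K=R^{3^{j-1}}$. There is a 1-regular signed measure $\nu$ on the nonzero strings of some length at most $K^6$ such that
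$$\|\nu-1\|_*\le K^{-j-1},\qquad\|\nu-Y\|\le12/R,$$
where $Y$ is a probability measure on strings with a single 1.

*Proof of Lemma 5.3:* Put $R_i=R^{3^{j-i}}$ for $1\le i\le j$. Before step $i$ we have a 1-regular $\nu$ on nonzero strings, and a law $Y$ of a single 1, with
$$\|\nu-Y\|\le R_i^{-2},\qquad\|Y-1\|_*\le K^{-2},\qquad\|\nu-1\|_*\le K^{-i}.$$
By (2), we can start with $\nu=Y$ on $\lceil\kappa K^4\rceil$ positions.

For step $i$, put $r=R_i$ and place copies $\nu_c,Y_c$ on $r$ consecutive intervals. Let $D_c=\prod_{c'>c}Y_{c'}$, and define $\mu$ by
$$(r-1)(1-\mu)=\sum_{a<c}(Y_a-1)(\nu_c-1)D_c .$$
Then $\|\mu-1\|_*\le(r/2)K^{-i-2}\le K^{-i-1}/2$. Telescoping twice gives
$$\sum_{a<c}(Y_a-1)(Y_c-1)D_c=D_0-1-\sum_a(Y_a-1),$$
and therefore
$$(r-1)\mu=\sum_aY_a-D_0-\sum_{a<c}(Y_a-1)(\nu_c-Y_c)D_c. \tag{3}$$
So $\mu$ vanishes at the zero string. With $\bar Y=r^{-1}\sum_aY_a$, we get $\|\mu-\bar Y\|\le2/(r-1)+1/r\le\gamma$, where $\gamma=4/r\le1/4$.

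The measure $\mu$ is 3-regular. To see this, let $|S|\ge3$, with its last element in interval $c$. If $S$ has two or more elements there, only the terms of (3) containing $\nu_c$ contribute. They give multiples of $\pi_UD_c$, where $U$ is the part of $U(S)$ in that interval. If $S$ has one element there, at least two precede the interval, and every contributing term gives a multiple of $D_c$. The set $U(S)$ shows which case holds.

Next place copies $\mu_1,\dots,\mu_H$ on consecutive blocks, where $H$ is least with $4^{-H}\le K^{-j-1}/3$. Put
$$N_h=\prod_{g>h}\mu_g^-,\qquad\nu'=\sum_{h=1}^H(-1)^{H-h}\mu_h^+N_h.$$
Since $\mu_h^-N_h=N_{h-1}$, we have
$$\nu'-1=\sum_h(-1)^{H-h}(\mu_h-1)N_h\pm N_0.$$
As $\|\mu^-\|\le\gamma$, it follows that $\|\nu'-1\|_*\le K^{-i-1}$. With $Y'$ the copy of $\bar Y$ on block $H$, we also get $\|Y'-1\|_*\le K^{-2}$ and
$$\|\nu'-Y'\|\le\gamma+\frac{(1+\gamma)\gamma}{1-\gamma}\le\frac{12}{R_i}.$$
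For $i<j$ this is at most $R_{i+1}^{-2}$.

Finally, $\nu'$ is 1-regular. Let $S$ begin in block $h_0$ and end in block $h$, and let $S'$ be its part in block $h$. Only term $h_0$ contributes. So $\partial_S\nu'$ is a multiple of the nonnegative measure $(\partial_{S'}\mu_h^\pm)N_h$, with the plus sign exactly when $h=h_0$. If $|S'|\ge3$, the 3-regularity of $\mu$ shows that $U(S)$ determines this measure up to a scalar. Otherwise $U(S)$ shows both $S'$ and whether $h=h_0$.

The final length is $\lceil\kappa K^4\rceil H^j\prod_iR_i$, which is at most $K^6$ for large $R$. □

*Theorem 5.4:* Fix $m\ge1$, and assume that LPN is polynomially hard. For the binary symmetric channel and Hamming loss, there is no constant $C_1$ such that $(s,1/s)$-universal denoisers of size $s^{C_1}$, at lengths $n\ge s$, exist for all large $s$.

*Proof of Theorem 5.4:* We use one track. Take $\nu$ from Lemma 5.3 with $R=d^2$ and a fixed $j>7C_0C_1$. Let $\omega$ be its total mass, so that $|\omega-1|\le K^{-j-1}$. Put
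$$\Delta=\frac{\omega-\nu}{\|\omega-\nu\|},\qquad A=|\Delta|.$$
Then $A$ and $A\pm\Delta$ are probability measures, and $\|\Delta\|_*\le\gamma:=2K^{-j-1}$. The sign $\sigma$ of $\Delta$ is determined by the position of the first 1, or by its absence.

Call a string *simple* if it has at most one 1. Under $A$ this fails with probability at most $12/R$. A superscript $\circ$ restricts a measure to simple strings, and a tilde reverses time. Thus $\tilde\sigma$ is determined by the last 1.

Put $c_0=1$. In round $i=1,\dots,d$, the program $F_\theta$ writes $d$ copies of a uniform bit $a_i$, then a field $U_i$ with law $\tilde A$, and then a field $V_i$ with law
$$A+c_{i-1}(-1)^{\theta_ia_i}\,\tilde\sigma(U_i)\,1[U_i\text{ simple}]\,\Delta .$$
The carry is $c_i=\tilde\sigma(U_i)\,\sigma(V_i)\,1[V_i\text{ simple}]$. The last entry $y$ is drawn so that $(-1)^y$ has conditional mean $(1-\delta)c_d$.

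This is a program. By 1-regularity, after its first 1 the field $V_i$ follows one fixed rule that uses its last three 1s. The probability of a string under $A$ is thus a product of factors involving at most four consecutive 1s each, counting end markers as 1s. Hence $\tilde A$ can also be generated from the last three 1s. Before the first 1 of $V_i$, we read backward through $U_i$, $a_i$ and $V_{i-1}$ to the last 1 of $U_{i-1}$, stopping if $U_i$ or $V_{i-1}$ shows a second 1. This involves at most four runs.

Fix $a$. Let $M_i$ be the law of the fields of the first $i$ rounds, and let $G_i$ be that law weighted by $c_i$. With $\epsilon_i=(-1)^{\theta_ia_i}$,
$$M_i=M_{i-1}\tilde AA+\epsilon_i\,G_{i-1}\tilde\Delta^\circ\Delta,\qquad
G_i=M_{i-1}\tilde\Delta\Delta^\circ+\epsilon_i\,G_{i-1}\tilde A^\circ A^\circ .$$
Each cross term contains an unrestricted factor $\Delta$ or $\tilde\Delta$, so its noisy norm is at most $\gamma$. Therefore
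$$\|M_d-(\tilde AA)^d\|_*\le d\gamma,\qquad\|G_d-(-1)^{\langle\theta,a\rangle}(\tilde A^\circ A^\circ)^d\|_*\le d\gamma. \tag{4}$$

The joint law of the fields and $y$ is $(M_d+(-1)^y(1-\delta)G_d)/2$. The simulator takes $a$ from its sample and draws all fields independently from $\tilde A$ and $A$. It sets $y=b$ if they are all simple, and draws $y$ uniformly otherwise.

By (4), property 1 holds with $\alpha=d\gamma$. Property 2 is immediate. Decoding $a$ and guessing $\langle\theta,a\rangle$ errs with probability at most $\delta/2+24d/R+o(1)$, which gives property 3.

The length is at most $K^7$, so we may take $s=\lceil K^{7C_0}\rceil$. A denoiser of size $s^{C_1}$ has $n\le s^{C_1}$, and so $n\alpha\to0$ by the choice of $j$. Since $K$ is a fixed power of $d$, Lemma 5.1 gives distinguishers of polynomial size. □

We remark that both lower bounds concern excess loss $1/s$. They do not exclude time polynomial in $s$ for each fixed $\varepsilon$. It also remains open whether every fixed $m\ge2$ admits some quasi-polynomial denoiser. Under the hypothesis of Theorem 5.2, the power of $\log s$ in its exponent would have to grow at least linearly with $m$.
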